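# SHARP CONVERGENCE RATES FOR THE PRECONDITIONING BLOCK LANCZOS ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The preconditioning block Lanczos algorithm of Dai and Lancaster computes the $j$-th smallest eigenvalue of a symmetric matrix with blocks of $m\ge j$ vectors. With exact inner solves, and with uniformly bounded preconditioners and inverses, it is known to converge globally and at an asymptotically quadratic rate. We strengthen both statements, still for exact inner solves. Convergence holds whenever the condition numbers $\kappa_k$ of the preconditioners satisfy $\sum\kappa_k^{-1/2}=\infty$, and this growth condition cannot be relaxed. We give a one-step bound that is attained for $m>j$, is quadratic below $\lambda_{m+1}$, and does not involve gaps inside the block. For a fixed preconditioner of condition number $\kappa>1$, the relative error after $K$ outer steps is at most $(\kappa^{j/K}-1)^K$, for every spectrum and every start. The worst case is $((\sigma+o(1))\ln\kappa/K)^K$ whenever $\sigma=m/(m-j+1)$ is an integer. Finally, for a fixed preconditioner and $\lambda_j<\lambda_{m+1}$, retaining earlier blocks raises the guaranteed R-order to $1+\sqrt3$, or arbitrarily close to 3.

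*Key words:* eigenvalue, block Lanczos method, preconditioning, superlinear convergence, cluster robustness

## 1. Introduction

When a large symmetric matrix $A$ cannot be factored, a preconditioner can still be combined with the Lanczos process through a double iteration. The inner loop finds the lowest eigenvector of a preconditioned matrix $L^{-1}(A-\mu I)L^{-T}$, and the outer loop updates the shift $\mu$. This scheme goes back to Scott [18]. For an extreme eigenvalue, Knyazev [10, 11] obtained explicit estimates, and Morgan and Scott [13] studied its global and quadratic convergence. Estimates for related methods are due to Oliveira [14], Golub and Ye [6], and Ovtchinnikov [15].

Dai and Lancaster [4] introduced a block version, the PBL algorithm, for the $j$-th smallest eigenvalue $\lambda_j$. Their proofs take the inner Ritz vectors to be exact eigenvectors, and assume that the preconditioners and their inverses are uniformly bounded. They conclude that the shifts decrease to $\lambda_j$, with an asymptotically quadratic rate. The constant is not specified, nor is the number of steps before this rate sets in. Both depend on eigenvalue gaps, which are small in the problems for which a block method is used.

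Later work has mostly concerned methods with a fixed amount of work per step. It includes convergence theorems for block inverse-free Krylov methods [2, 16], cluster robust linear rates for block gradient methods [19], and a weaker starting condition for a variant of preconditioned inverse iteration [1]. We know of no explicit global rate, and no cluster robust quadratic bound, for the PBL algorithm with $j>1$.

For $j=m=1$ and a fixed preconditioner, the outer loop is the Newton–Dinkelbach method [5] for the concave function $\mu\mapsto\lambda_{\min}(L^{-1}(A-\mu I)L^{-T})$. A global rate then follows from an inequality of Radzik [17]; see also [3, Lemma 3.1]. For $j>1$ the corresponding function need not be concave. Our main step is to find a normalized product of eigenvalues that satisfies an inequality of Radzik's type. For fixed or nondecreasing preconditioners this gives a superlinear rate that is independent of the spectrum, together with a version for inexact inner solves. All our bounds count outer steps, in exact arithmetic.

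Section 2 recalls the algorithm. Section 3 treats global convergence, the quadratic bound and the superlinear rate. Section 4 gives a modification of higher order and the examples that prove sharpness.

## 2. Preconditioning Block Lanczos (PBL) Algorithm

Let $A\in\mathbf R^{n\times n}$ be symmetric, with eigenvalues

$$\lambda_1\le\lambda_2\le\cdots\le\lambda_n, \tag{1}$$

and let $1\le j\le m<n$. Norms are Euclidean, and inequalities between symmetric matrices refer to the positive semidefinite order.

**PBL Algorithm** [4]. Take $X^{(0)}\in\mathbf R^{n\times m}$ of rank $m$. For $k=0,1,\dots$:

1) Let $\mu_k$ be the $j$-th smallest Ritz value of $A$ on $\operatorname{span}X^{(k)}$. Let $V_k$ hold the Ritz vectors of the $j$ smallest Ritz values.

2) Select a symmetric positive definite preconditioner $M_k=L_kL_k^T$.

3) Set
$$W_k=L_k^{-1}(A-\mu_kI)L_k^{-T}. \tag{2}$$

4) Apply block Lanczos to $W_k$, starting from $L_k^TV_k$. Let $Y_k$ hold orthonormal Ritz vectors for the $m$ smallest Ritz values $\tilde\theta_1^{(k)}\le\dots\le\tilde\theta_m^{(k)}$.

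5) Set $X^{(k+1)}=L_k^{-T}Y_k$.

The eigenvalues of $W_k$ are denoted by $\theta_1^{(k)}\le\dots\le\theta_n^{(k)}$. We also write

$$\epsilon_k=\mu_k-\lambda_j,\qquad d_k=\mu_k-\mu_{k+1},\qquad \kappa_k=\|M_k\|\,\|M_k^{-1}\|. \tag{3}$$

The form of $W_k$ is nonpositive on the starting block. Hence $\tilde\theta_j^{(k)}\le0$, and so $\lambda_j\le\mu_{k+1}\le\mu_k$.

**Remark 2.1.** We call step $k$ *exact* if the columns of $Y_k$ are eigenvectors for $\theta_1^{(k)},\dots,\theta_m^{(k)}$. If $\theta_m^{(k)}=\theta_{m+1}^{(k)}$, any choice is allowed. This is the model used in the proofs of [4]; see equation (11) there.

**Remark 2.2.** Multiplying $M_k$ by a positive number does not change the iteration. When one step is considered, we may therefore assume $I\le M_k\le\kappa I$, for any $\kappa\ge\kappa_k$.

**Remark 2.3.** A preconditioner is often close to $G=A-\alpha I$ for some $\alpha<\lambda_1$, rather than well conditioned. Put $A'=-G^{-1}$, $M_k'=G^{-1/2}M_kG^{-1/2}$ and $X'=G^{1/2}X$. Eigenvalues and Ritz values are transformed by the increasing map $\phi(\lambda)=-1/(\lambda-\alpha)$, and

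$$G^{1/2}(A'-\phi(\mu)I)G^{1/2}=(A-\mu I)/(\mu-\alpha).$$

So the two iterations correspond. All bounds below therefore also hold for the transformed values, with $M_k'$ in place of $M_k$. Then $\kappa_k$ is the ratio of the extreme eigenvalues of $M_k^{-1}(A-\alpha I)$.

## 3. Convergence of the PBL Algorithm

We use two standard facts [7, Chapter 4]. First, the $i$-th smallest Ritz value cannot decrease when the trial space is replaced by a subspace of it. Second, by Ostrowski's theorem, $I\le M_k\le\kappa I$ implies

$$\theta_i^{(k)}=\vartheta_i\,(\lambda_i-\mu_k)\quad\text{with}\quad 1/\kappa\le\vartheta_i\le1. \tag{4}$$

We begin with two lemmas. The first combines the classical arguments of Kantorovich and Temple.

**Lemma 1.** *Let step $k$ be exact, $\epsilon_k>0$ and $\kappa_k\le\kappa$. Put $t=(\kappa-1)/(2\sqrt\kappa)$. Then*

$$d_k\ge\epsilon_k/\kappa. \tag{5}$$

*If the open interval $(a,b)$ contains no eigenvalue of $A$, then*

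$$(\mu_{k+1}-a)(b-\mu_{k+1})\le t^2d_k^2. \tag{6}$$

*Proof.* Let $M=M_k$ satisfy $I\le M\le\kappa I$. By (4), $\theta_j^{(k)}\le-\epsilon_k/\kappa$. For $x$ in the span of the first $j$ columns of $X^{(k+1)}$,

$$x^T(A-\mu_kI)x\le\theta_j^{(k)}x^TMx\le\theta_j^{(k)}x^Tx.$$

Thus $d_k\ge|\theta_j^{(k)}|$, which gives (5).

Let $P$ be the orthogonal projector onto $S=\operatorname{span}X^{(k+1)}$, and let $w\in S$. From $(M-I)(\kappa I-M)\ge0$ we get

$$2\sqrt\kappa\,\|w\|\|Mw\|\le\|Mw\|^2+\kappa\|w\|^2\le(\kappa+1)w^TMw\le(\kappa+1)\|w\|\|PMw\|.$$

Since $(\kappa+1)^2/(4\kappa)=1+t^2$, it follows that $\|(I-P)Mw\|\le t\|PMw\|$.

Let $x\in S$ be a unit Ritz vector for $\mu_{k+1}$, with residual $r=Ax-\mu_{k+1}x$. By exactness, $(A-\mu_kI)x=Mw$ for some $w\in S$. Here $PMw=-d_kx$ and $(I-P)Mw=r$, so $\|r\|\le td_k$. Finally,

$$0\le x^T(A-aI)(A-bI)x=\|r\|^2-(\mu_{k+1}-a)(b-\mu_{k+1}).\qquad\square$$

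For $0<\beta<1$ and $c\ge-\beta$, define

$$s(c)=\left(\frac{1-\beta}{\sqrt{1+c}+\sqrt{\beta(\beta+c)}}\right)^2. \tag{7}$$

This function is decreasing, and $s(-\beta)=1-\beta$. The next lemma is a shifted form of Wielandt's inequality, which is the case $c=0$.

**Lemma 2.** *If $\beta I\le B\le I$, $c\ge-\beta$ and $y^Tz=0$, then*

$$(y^TBz)^2\le s(c)\,(y^TBy)\,\big(z^T(B+cI)z\big). \tag{8}$$

*Proof.* We may take $y,z$ to be unit vectors. Put $b_1=y^TBy$ and $b_2=z^TBz$. Since $B-\beta I$ and $I-B$ are positive semidefinite,

$$|y^TBz|\le\sqrt{(b_1-\beta)(b_2-\beta)},\qquad |y^TBz|\le\sqrt{(1-b_1)(1-b_2)}.$$

Multiply these by $\sqrt{1+c}$ and $\sqrt{\beta(\beta+c)}$, respectively, and add. The right side is the inner product of

$$\Big(\sqrt{b_1-\beta},\ \sqrt{\beta(1-b_1)}\Big)\quad\text{and}\quad\Big(\sqrt{(1+c)(b_2-\beta)},\ \sqrt{(\beta+c)(1-b_2)}\Big).$$

The squared norms of these vectors are $(1-\beta)b_1$ and $(1-\beta)(b_2+c)$. The Cauchy–Schwarz inequality gives (8). $\square$

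Our first theorem removes the boundedness assumption from Theorem 1 of [4]. It allows $\kappa_k$ to grow like $k^2$.

**Theorem 1.** *Suppose that all steps are exact and $\sum_k\kappa_k^{-1/2}=\infty$. Then $\mu_k$ decreases to $\lambda_j$ for every $X^{(0)}$.*

*Proof.* Suppose that the limit $\tau$ of $\mu_k$ exceeds $\lambda_j$. Put $\gamma=\tau-\lambda_j$ and $e_k=\mu_k-\tau$. By (5), $d_k\ge\gamma/\kappa_k$. Hence $e_k>0$ and $d_k\le\kappa_kd_k^2/\gamma$.

Choose $\gamma'>0$ such that $(\tau,\tau+2\gamma')$ contains no eigenvalue of $A$. For large $k$ we have $e_{k+1}\le\gamma'$, and (6) gives $e_{k+1}\le\kappa_kd_k^2/\gamma'$. Thus

$$e_k=e_{k+1}+d_k\le C\kappa_kd_k^2,\qquad C=1/\gamma+1/\gamma'.$$

Consequently, for large $k$,

$$\sqrt{e_k}-\sqrt{e_{k+1}}\ge\frac{d_k}{2\sqrt{e_k}}\ge\frac1{2\sqrt{C\kappa_k}}.$$

The left sides have a finite sum and the right sides do not, a contradiction. $\square$

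Example 4.1 shows that the growth condition cannot be relaxed.

We turn to the quadratic rate. Let $\Delta=\lambda_{m+1}-\lambda_j$, and let $\delta$ be the distance from $\lambda_j$ to the next larger distinct eigenvalue. The latter exists whenever some $\epsilon_k$ is positive.

**Theorem 2.** *Let step $k$ be exact, $\epsilon_k>0$ and $\kappa_k\le\kappa$, where $\kappa>1$. Put*

$$\beta=1/\kappa,\qquad g=\lambda_{m+1}-\mu_k,\qquad c=\max\{-\beta,\ \min(g,\beta g)/\epsilon_k\}.$$

*Then*

$$\epsilon_{k+1}\le s(c)\,\epsilon_k. \tag{9}$$

*In particular, if $\epsilon_k\le\Delta$, then*

$$\epsilon_{k+1}\le\left(\frac{(\kappa-1)\,\epsilon_k}{\sqrt\Delta+\sqrt{\kappa\Delta+\kappa(\kappa-1)\epsilon_k}}\right)^2\le(\sqrt\kappa-1)^2\,\frac{\epsilon_k^2}{\Delta}. \tag{10}$$

*Moreover, if $\epsilon_k\le\delta$, then*

$$\epsilon_{k+1}\le\frac{(\kappa-1)^2}{4\kappa}\,\frac{\epsilon_k^2}{\delta}. \tag{11}$$

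*Proof.* If $c=-\beta$, then (9) is (5). Let $c>-\beta$, normalize $I\le M_k\le\kappa I$, and put $B=L_k^{-1}L_k^{-T}$. Then $\beta I\le B\le I$ and

$$W_k+\epsilon_kB=L_k^{-1}(A-\lambda_jI)L_k^{-T}.$$

Since $\mu_{k+1}$ is the $j$-th Ritz value, $\operatorname{span}Y_k$ contains a subspace $\mathcal V$ of dimension $m-j+1$ on which $y^TW_ky\ge-d_k\,y^TBy$. For $z\perp\operatorname{span}Y_k$, exactness and (4) give

$$y^TW_kz=0,\qquad z^TW_kz\ge\theta_{m+1}^{(k)}\|z\|^2\ge c\,\epsilon_k\|z\|^2.$$

For $y\in\mathcal V$ and such $z$, Lemma 2 yields

$$
\begin{aligned}
\frac{(y+z)^T(W_k+\epsilon_kB)(y+z)}{\epsilon_k}
&\ge\frac{\epsilon_{k+1}}{\epsilon_k}\,y^TBy+2y^TBz+z^T(B+cI)z\\
&\ge\Big(\frac{\epsilon_{k+1}}{\epsilon_k}-s(c)\Big)y^TBy+\Big(\sqrt{s(c)\,y^TBy}-\sqrt{z^T(B+cI)z}\Big)^2.
\end{aligned}
$$

If (9) failed, the last expression would be positive for all $y+z\ne0$, because $B+cI$ is positive definite. Then $A-\lambda_jI$ would be positive definite on a subspace of dimension $n-j+1$, which is impossible. This proves (9).

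For $\epsilon_k\le\Delta$ we have $c=\beta(\Delta-\epsilon_k)/\epsilon_k$, and substitution in (7) gives (10).

For (11), apply (6) to the interval $(\lambda_j,\lambda_j+\delta)$:

$$\epsilon_{k+1}(\delta-\epsilon_{k+1})\le t^2(\epsilon_k-\epsilon_{k+1})^2.$$

Since $\epsilon_{k+1}<\epsilon_k\le\delta$, we have $(\epsilon_k-\epsilon_{k+1})/(\delta-\epsilon_{k+1})\le\epsilon_k/\delta$, and (11) follows. $\square$

**Remark 3.1.** Bound (11) is an explicit form of Theorem 2 of [4]. For $j=m=1$, estimates of this type go back to Knyazev [10, 11]. In (10), neither the constant nor the range of validity depends on $\lambda_{j+1},\dots,\lambda_m$. For $m>j$, Example 4.2 shows that (9) is attained for all admissible $\kappa$, $\epsilon_k$ and $g$. The constant in (11) is optimal by Example 4.1.

**Remark 3.2.** Suppose that the inner loop is stopped early, with

$$\|W_kY_k-Y_k\operatorname{diag}(\tilde\theta_i^{(k)})\|\le\eta\,|\tilde\theta_j^{(k)}|,\qquad I\le M_k\le\kappa I.$$

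In the proof of Lemma 1 we then have $|\tilde\theta_j^{(k)}|\le d_k$ and $(A-\mu_kI)x=Mw+e$, where $\|e\|\le\kappa\eta d_k$. So (6) holds with $T=t+(1+t)\kappa\eta$ in place of $t$. Hence $\epsilon_{k+1}\le T^2\epsilon_k^2/\delta$ whenever $\epsilon_k<\delta$.

Without information on gaps, a single step guarantees only the factor $1-1/\kappa$. We now show that this factor cannot persist if

$$I\le M_0\le M_1\le\dots\le M_{K-1}\le\kappa I. \tag{12}$$

After scaling, (12) holds for a fixed preconditioner. It also holds, with a suitable $\kappa$, for the choice $M_k=M-\mu_kI$ used in [4], from the first index at which this matrix is positive definite. The steps need not be exact.

**Theorem 3.** *Assume (12), with $K\ge1$. Let $j\le l\le m$ and $p=l-j+1$. Suppose that $\tilde\theta_l^{(k)}<0$ for $0\le k<K$, and measure the inner error by*

$$\omega_k=\prod_{i=1}^l\theta_i^{(k)}/\tilde\theta_i^{(k)}\ \ge1.$$

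*Then*

$$\mu_K-\lambda_l\le\Big[\big(\kappa^l\,\omega_0\cdots\omega_{K-1}\big)^{1/(pK)}-1\Big]^K(\mu_0-\mu_1). \tag{13}$$

*For exact steps, (13) holds with all $\omega_k=1$ and without the sign assumption. In particular,*

$$\epsilon_K\le(\kappa^{j/K}-1)^K\,\epsilon_0. \tag{14}$$

*Proof.* We may assume $\mu_K>\lambda_l$, since otherwise there is nothing to prove. For exact steps the sign assumption then follows from (4).

Fix $k<K$. Let $Z$ consist of the first $l$ columns of $X^{(k+1)}$, and let $\rho_1\le\dots\le\rho_l$ be the Ritz values of $A$ on $\operatorname{span}Z$. We have

$$Z^TM_kZ=I,\qquad Z^T(A-\mu_kI)Z=\operatorname{diag}(\tilde\theta_1^{(k)},\dots,\tilde\theta_l^{(k)})<0.$$

Therefore

$$\lambda_i\le\rho_i<\mu_k\quad(1\le i\le l),\qquad \rho_i\ge\mu_{k+1}\quad(j\le i\le l). \tag{15}$$

In particular $d_k>0$. Put $\Pi_k=\prod_{i\le l}|\theta_i^{(k)}|$. Taking determinants gives

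$$\Pi_k=\omega_k\det(Z^TZ)\prod_{i=1}^l(\mu_k-\rho_i). \tag{16}$$

Define

$$\chi_k=\frac{\Pi_k}{d_k^{\,p}\prod_{i<j}(\mu_k-\lambda_i)},\qquad a_k=\frac{d_k}{d_{k-1}}\quad(1\le k<K),\qquad a_K=\frac{\mu_K-\lambda_l}{d_{K-1}}.$$

Since $Z^TZ\le Z^TM_kZ=I$, equations (15) and (16) for $k=0$ give

$$\chi_0\le\omega_0. \tag{17}$$

Now let $1\le k<K$, and use $L_{k-1}^TZ$ as a trial basis for the previous matrix $W_{k-1}$. The resulting $l$ Ritz values are negative, and the $i$-th is at least $\theta_i^{(k-1)}$. Also $Z^TM_{k-1}Z\le I$ by (12). Hence

$$\Pi_{k-1}\ge\frac{\det\big(Z^T(\mu_{k-1}I-A)Z\big)}{\det(Z^TM_{k-1}Z)}\ge\det(Z^TZ)\prod_{i=1}^l(\mu_{k-1}-\rho_i).$$

Divide by (16). The function $\rho\mapsto(\mu_{k-1}-\rho)/(\mu_k-\rho)$ is increasing for $\rho<\mu_k$, so (15) gives

$$\frac{\omega_k\Pi_{k-1}}{\Pi_k}\ge\Big(\frac{d_{k-1}+d_k}{d_k}\Big)^p\prod_{i<j}\frac{\mu_{k-1}-\lambda_i}{\mu_k-\lambda_i}.$$

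Equivalently,

$$(1+a_k)^p\chi_k\le\omega_k\chi_{k-1}. \tag{18}$$

At the last step, (4) gives $\Pi_{K-1}\ge\kappa^{-l}\prod_{i\le l}(\mu_{K-1}-\lambda_i)$. For $j\le i\le l$ we have $\mu_{K-1}-\lambda_i\ge d_{K-1}(1+a_K)$. Thus

$$\chi_{K-1}\ge\kappa^{-l}(1+a_K)^p. \tag{19}$$

Combining (17)–(19), we obtain

$$\prod_{k=1}^K(1+a_k)\le\big(\kappa^l\omega_0\cdots\omega_{K-1}\big)^{1/p}.$$

By the convexity of $\ln(1+e^x)$, the left side is at least $\big(1+(a_1\cdots a_K)^{1/K}\big)^K$. Since $a_1\cdots a_K=(\mu_K-\lambda_l)/d_0$, this proves (13). Taking $l=j$ and using $d_0\le\epsilon_0$ gives (14). $\square$

**Remark 3.3.** For $j=m=1$, exact steps and a fixed preconditioner, (18) is Radzik's inequality [17].

By (14), $\epsilon_K\le2^{-K}\epsilon_0$ as soon as $K\ge j\log_{3/2}\kappa$. So $O(j\ln\kappa+\ln(1/\varepsilon))$ exact steps reduce the error by a factor $\varepsilon$, whereas (5) gives only $O(\kappa\ln(1/\varepsilon))$.

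If the hypotheses of Theorem 3 hold for all $K$, with $l=j$ and $\omega_k\le\omega<2$, then $\limsup\epsilon_K^{1/K}\le\omega-1$, whatever the value of $\kappa$. If $\omega_k\to1$, the convergence is R-superlinear.

The next theorem shows that the form of (14) is optimal, and measures the benefit of taking $m>j$. Fix $j$, $m$ and $\kappa>1$. Let $E_K$ be the supremum of $\epsilon_K/\epsilon_0$ for exact steps, taken over all $n$, $A$, $X^{(0)}$ with $\epsilon_0>0$, and all fixed preconditioners of condition number at most $\kappa$.

**Theorem 4.** *Let $\sigma=m/(m-j+1)$ and $\nu=\lfloor\sigma\rfloor$. For every $K\ge1$,*

$$\big(1-\kappa^{-\nu/(K+\nu-1)}\big)^K\le E_K\le(\kappa^{j/K}-1)^K. \tag{20}$$

*For $m=j$, the two bounds differ by at most the factor $\kappa^je^{j-1}$, which is independent of $K$. For all $m\ge j$,*

$$\nu\ln\kappa\le\liminf_{K\to\infty}KE_K^{1/K}\le\limsup_{K\to\infty}KE_K^{1/K}\le\sigma\ln\kappa. \tag{21}$$

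*Proof.* The upper bound in (20) is (14). The lower bound is proved in Example 4.3, and it implies the first inequality in (21).

If $m=j$, then $\nu=j$, and the upper bound equals $\kappa^j(1-\kappa^{-j/K})^K$. By the concavity of $1-e^{-x}$, the ratio of the two bounds is at most $\kappa^j(1+(j-1)/K)^K\le\kappa^je^{j-1}$.

It remains to prove the last inequality in (21). Choose $N_0$ with $(\kappa^{j/N_0}-1)^{N_0}\le1/(2\kappa)$. For large $K$, put $N=\lceil2\log_2K\rceil$ and $k=K-N-N_0-1$. Consider a run with $\epsilon_K>0$.

If $\mu_{k+1}>\lambda_m$, then (5), and (13) with $l=m$, give

$$\epsilon_K\le\epsilon_k\le\kappa d_k\le\kappa(\mu_k-\lambda_m)\le\kappa(\kappa^{\sigma/k}-1)^k\epsilon_0.$$

If $\mu_{k+1}\le\lambda_m$, then $0<\epsilon_{k+1}\le\Delta$. Applying (14) from index $k+1$ gives $\epsilon_{K-N}\le\Delta/(2\kappa)$. By (10), the numbers $z_i=\kappa\epsilon_i/\Delta$ satisfy $z_{i+1}\le z_i^2$ for $i\ge K-N$. Hence

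$$\epsilon_K\le2^{1-2^N}\epsilon_{K-N}\le2^{1-K^2}\epsilon_0.$$

Thus $E_K\le\max\{\kappa(\kappa^{\sigma/k}-1)^k,\ 2^{1-K^2}\}$. Since $K-k=O(\ln K)$, we have $K(\kappa^{\sigma/k}-1)^{k/K}\to\sigma\ln\kappa$, and the result follows. $\square$

So $KE_K^{1/K}\to\sigma\ln\kappa$ whenever $\sigma$ is an integer. The limit is $j\ln\kappa$ for $m=j$, but only $2\ln\kappa$ for $m=2j-2$ with $j\ge2$.

## 4. Implementation and Extremal Examples

The PBL algorithm discards each block after one step. Retaining a few blocks raises the order of convergence. The idea is borrowed from subspace methods for eigenvalue optimization [8, 12], where the order $1+\sqrt2$ was proved in [12].

**Modified PBL Algorithm.** Fix $h\ge1$. In Step 1), use the Rayleigh–Ritz procedure on the joint span of $X^{(k)},X^{(k-1)},\dots,X^{(k-h)}$, omitting negative indices. Steps 2)–5) are unchanged.

If the blocks $AX^{(i)}$ are stored, an outer step needs no additional products with $A$ or $M_k^{-1}$.

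**Theorem 5.** *Let $M_k=M$ be fixed, let all steps be exact, and suppose $\lambda_j<\lambda_{m+1}$. Then the modified algorithm converges to $\lambda_j$ from every start, and there is a constant $C$ such that, for all large $k$,*

$$\epsilon_{k+1}\le C\,(\epsilon_k\epsilon_{k-1}\cdots\epsilon_{k-h})^2. \tag{22}$$

*Its R-order is at least the positive root $\varrho_h$ of $\varrho^{h+1}=2(\varrho^h+\dots+\varrho+1)$. Here $\varrho_1=1+\sqrt3$, and $\varrho_h$ increases to 3.*

*Proof.* Normalize $I\le M=LL^T\le\kappa I$. Enlarging the trial space preserves (5), so $\epsilon_k\to0$. We may assume that all $\epsilon_k$ are positive; they are then distinct.

Put $W(z)=L^{-1}(A-(\lambda_j+z)I)L^{-T}$, so that $W_k=W(\epsilon_k)$. The matrix $W(0)$ has exactly $r$ nonpositive eigenvalues, where $j\le r\le m$. The spectral projector $P(z)$ of this group of eigenvalues is analytic near a closed disc $|z|\le2R$, for some $R>0$ [9, Chapter II, §1]. For small real $z$, it projects orthogonally onto the eigenvectors of the $r$ smallest eigenvalues of $W(z)$, and these are separated from the others. Hence the range of $P(\epsilon_i)$ lies in $\operatorname{span}Y_i$ for large $i$.

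Let $U$ have $j$ orthonormal columns in the range of $P(0)$. Interpolate $P(z)U$ at $\epsilon_{k-h},\dots,\epsilon_k$ by a polynomial of degree at most $h$, and let $Z$ be its value at $0$. The columns of $L^{-T}Z$ lie in the trial space that defines $\mu_{k+1}$. For large $k$, Hermite's remainder formula gives

$$U-Z=\frac1{2\pi \mathrm i}\oint_{|z|=2R}\frac{P(z)U}{z}\prod_{i=k-h}^k\frac{-\epsilon_i}{z-\epsilon_i}\,dz.$$

Thus $\|U-Z\|\le C_1\epsilon_k\cdots\epsilon_{k-h}\le1/2$ for large $k$.

For a unit vector $v$, put $x=L^{-T}Zv$. Then $x^Tx\ge1/(4\kappa)$. Since $W(0)$ is nonpositive on the range of $P(0)$,

$$x^T(A-\lambda_jI)x\le\|W(0)\|\,\|(I-P(0))Zv\|^2\le\|W(0)\|\,\|U-Z\|^2.$$

These vectors $x$ span a $j$-dimensional subspace, so the minimax principle gives (22).

Take $C\ge1$ and $b_k=-\ln(C\epsilon_k)$. For large $k$ we have $b_k>0$ and $b_{k+1}\ge2(b_k+\dots+b_{k-h})$. By induction, $b_k\ge\gamma\varrho_h^k$ for some $\gamma>0$ and all large $k$. The statements about $\varrho_h$ follow from $1=2\sum_{i=1}^{h+1}\varrho_h^{-i}$. $\square$

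We now return to the unmodified algorithm and prove the sharpness claims of Section 3. All steps below are exact in the sense of Remark 2.1.

**Example 4.1.** Let $j=m=1$, $A=\operatorname{diag}(0,1)$ and $0<\mu_{k+1}<\mu_k\le1$. Put

$$x=\begin{pmatrix}\sqrt{1-\mu_{k+1}}\\ \sqrt{\mu_{k+1}}\end{pmatrix},\qquad x_\perp=\begin{pmatrix}-\sqrt{\mu_{k+1}}\\ \sqrt{1-\mu_{k+1}}\end{pmatrix},\qquad f=\frac{\sqrt{\mu_{k+1}(1-\mu_{k+1})}}{d_k}.$$

In the basis $x,x_\perp$, take

$$M_k=\begin{pmatrix}1&-f\\-f&1+2f^2\end{pmatrix}.$$

Then $(A-\mu_kI)x=-d_kM_kx$. Since $W_k$ has only one negative eigenvalue, the exact step leads from $\mu_k$ to $\mu_{k+1}$. The condition number is

$$\kappa_k=\big(f+\sqrt{1+f^2}\big)^2\le4/d_k^2.$$

With $\kappa=\kappa_k$ we have $t=f$, so (6) is an equality for $(a,b)=(0,1)$. Keeping $f$ fixed and letting $\mu_k\to0$ gives $\epsilon_{k+1}/\epsilon_k^2\to t^2$. Hence the constant in (11) is optimal.

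Next let $\bar\kappa_k\ge1$ be any sequence with $\Sigma=\sum\bar\kappa_k^{-1/2}<\infty$. Take $\mu_0=1$ and $d_k=\bar\kappa_k^{-1/2}/(2\Sigma)$. Then $\kappa_k\le16\Sigma^2\bar\kappa_k$, but $\mu_k\to1/2$, which is not an eigenvalue. So no growth rate excluded by Theorem 1 guarantees convergence. Direct sums of $m$ copies give both conclusions for all $j\le m$.

**Example 4.2.** Let $m>j$, $\kappa>1$, $\epsilon>0$ and $g\ge-\epsilon$. Define $\beta$ and $c$ as in Theorem 2, and write $s=s(c)$. We construct a step with $\mu_k=0$, $\lambda_j=-\epsilon$, $\lambda_{m+1}=g$ and equality in (9).

It suffices to specify a pair $(W,B)$ with $\beta I\le B\le I$. We then choose $L$ with $L^{-1}L^{-T}=B$ and put $A=LWL^T$. The eigenvalues of $A$ are those of the pencil $(W,B)$.

First let $c>-\beta$. Choose $u,v>0$ with $u+v=1-\beta$ and $u^2(\beta+c)=v^2\beta(1+c)$. Put

$$B_0=\begin{pmatrix}\beta+u&\sqrt{uv}\\ \sqrt{uv}&\beta+v\end{pmatrix},\qquad W_0=\epsilon\begin{pmatrix}-(1-s)(\beta+u)&0\\0&c\end{pmatrix}.$$

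The eigenvalues of $B_0$ are $\beta$ and $1$. All inequalities in the proof of Lemma 2 are equalities for the coordinate vectors, so

$$uv=s(\beta+u)(\beta+v+c).$$

Hence $W_0+\epsilon B_0$ is singular and positive semidefinite, and the smaller eigenvalue of $(W_0,B_0)$ is $-\epsilon$. Since $B_0+cI$ is positive definite, we also get $(1-s)(\beta+u)>-c$. So $c\epsilon$ is the larger eigenvalue of $W_0$, and by (4) the larger eigenvalue of the pencil is at most $g$.

Append the following scalar pairs as direct summands:

- $j-1$ copies of $(-2\epsilon,1)$;
- $m-j$ copies of $(\beta g,\beta)$ if $g\ge0$, or of $(g,1)$ if $g<0$;
- $m$ copies of $(G,1)$, where $G>|g|$.

Then $\lambda_j=-\epsilon$ and $\lambda_{m+1}=g$. An exact step may keep the first coordinate of $W_0$ and the first two appended groups. The resulting Ritz values are $-2\epsilon$ ($j-1$ times), $-(1-s)\epsilon$, and $g$ ($m-j$ times). Since $-(1-s)\epsilon\le g$, we get $\epsilon_{k+1}=s\epsilon$.

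If $c=-\beta$, use a diagonal pair with $m$ copies of $(-\beta\epsilon,1)$, $j$ copies of $(-\beta\epsilon,\beta)$, $m+1-j$ copies of $(\beta g,\beta)$, and $m$ copies of $(G,1)$. Again $\lambda_j=-\epsilon$ and $\lambda_{m+1}=g$. An exact step may keep the first group, which gives $\epsilon_{k+1}=(1-\beta)\epsilon$.

In both cases the $j$-th Ritz value takes the values $-\epsilon$ and $G$ on suitable $m$-dimensional subspaces. By continuity, some block has $\mu_k=0$.

**Example 4.3.** Let $p=m-j+1$, and let $\nu$ be as in Theorem 4. Put

$$\xi=\kappa^{-1/(K+\nu-1)},\qquad q=1-\xi^\nu.$$

Take $A$ and $M$ diagonal, with the following pairs of entries:

- for $i=1,\dots,K$, a group $i$ consisting of $p$ copies of $(q^i,\xi^{1-i})$;
- $m$ copies of $(0,\kappa)$;
- $m$ copies of $(1,1)$.

Then $I\le M\le\kappa I$ and $\lambda_j=0$. Starting from the last $m$ coordinates gives $\mu_0=1$.

Suppose that $\mu_k=q^k$ with $k<K$. On group $i$, the entry of $-W_k$ is $\xi^{i-1}(q^k-q^i)$. For $i=k+1$ this equals $q^k\xi^{k+\nu}$. For $i>k+\nu$ it is smaller. On the null space of $A$ the entry is $q^k\xi^{K+\nu-1}$, which is not larger. On the groups $i\le k$, and on the last $m$ coordinates, it is nonpositive.

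Thus at most $(\nu-1)p\le m-p$ coordinates have a larger entry than group $k+1$. An exact step may therefore keep that whole group, together with $m-p=j-1$ coordinates on which $A$ is smaller. This gives $\mu_{k+1}=q^{k+1}$. By induction $\epsilon_K/\epsilon_0=q^K$, which is the lower bound in (20).

Some restriction such as (12) is necessary in Theorem 3. Take $q=1-1/\kappa$ instead, and let $M_k$ equal $1$ on group $k+1$ and $\kappa$ elsewhere. The same argument gives $\epsilon_K/\epsilon_0=(1-1/\kappa)^K$.

## 5. Conclusions

With exact inner solves, the PBL algorithm converges under the optimal growth condition $\sum\kappa_k^{-1/2}=\infty$. Below $\lambda_{m+1}$ it satisfies a quadratic bound that is unaffected by clusters inside the block. With a fixed or nondecreasing preconditioner it converges superlinearly, uniformly over all spectra and starting blocks, and the number of outer steps depends only logarithmically on $\kappa$. For a fixed preconditioner and $\lambda_j<\lambda_{m+1}$, one retained block gives R-order at least $1+\sqrt3$.

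Two questions remain open here. When $m-j+1$ does not divide $m$, the constant in (21) is determined only between $\lfloor\sigma\rfloor$ and $\sigma$. We have also not estimated the number of inner Lanczos steps needed to reach a prescribed $\omega_k$.
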